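\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{From Dictatorship to Majority: Sharp Constants for the Integer Moments of a Noisy Balanced Boolean Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\parskip 3pt
\maketitle

\begin{abstract}
Let $f$ be a balanced $\pm1$-valued function of a uniform binary vector $X$, and let $Y$ be an observation of $X$ through a binary symmetric channel with crossover probability $\alpha$. We find the smallest constant $K_p$ such that $\|\E(f(X)|Y)\|_p\le K_p(1-2\alpha)$ in every dimension and at every noise level. We do so for $1\le p\le4$ and for $p>p_1$, where $p_1<5$ is an unspecified absolute constant, and hence for every integer order. The constant is given by dictatorship up to $p_0\approx3.21$, by three-bit majority from $p_0$ to $4$, by majority on about $\frac{12}{5(5-p)}$ bits just below $5$, and by the limit of large majorities from $5$ on. For $p\in(p_0,4]\cup(p_1,5)$ we also show that a finite majority is the exact maximizer on an interval of high noise levels that does not depend on the dimension. Thus infinitely many different majorities are optimal, each for some moment. The proof reduces every noise level to a problem on first-level Fourier coefficients, and uses two recent inequalities for these coefficients, due to Ky and Dang and to Ky.
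\end{abstract}

\section{Introduction}

Draw $X$ uniformly from $\{-1,1\}^n$, and obtain $Y$ by flipping each coordinate independently with probability $\alpha\le1/2$. For a balanced function $f:\{-1,1\}^n\to\{-1,1\}$, let $P_y^f\triangleq\Pr(f(X)=-1|Y=y)$. The mutual information $I(f(X);Y)$ is a weighted sum of the even moments of the posterior bias $1-2P_Y^f$. In their work on the Courtade--Kumar conjecture~\cite{ck}, Ordentlich, Shayevitz and Weinstein~\cite{osw} proved that
\begin{align}
\E(1-2P_Y^f)^{2k}\le(2k-1)^k(1-2\alpha)^{2k}.\label{eq:osw}
\end{align}
They pointed out two difficulties. The constant in~\eqref{eq:osw} is far above the value $1$ attained by dictatorship. Also, no single function is best for all moments, since dictatorship maximizes the second moment but loses to majority at very high orders.

The conjecture itself has since been proved (see~\cite{chen,kytran}). This leaves open how large each moment can be, and which functions take over from dictatorship as the order grows. To our knowledge, the best constant in~\eqref{eq:osw} was not known for any $k\ge2$.

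In this paper, we determine the best constant for every integer order, and for all real orders outside a subinterval of $(4,5)$. Let $\Sigma_m\triangleq X_1+\dots+X_m$. For odd $m$, let $\Maj_m\triangleq\sgn(\Sigma_m)$ and
\begin{align*}
b_m\triangleq2^{1-m}\binom{m-1}{(m-1)/2},\qquad\kappa_p(m)\triangleq b_m\|\Sigma_m\|_p,\qquad K_p\triangleq\sup_{m\text{ odd}}\kappa_p(m).
\end{align*}
For $f=\Maj_m$, the ratio $\|1-2P_Y^f\|_p/(1-2\alpha)$ tends to $\kappa_p(m)$ as $\alpha\to1/2$. Hence no constant smaller than $K_p$ can work. Let $p_0\approx3.21$ be the root of $3^p+3=2^{p+2}$ in $(3,4)$, and let $G$ be a standard Gaussian. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $p_1\in(4,5)$ such that for any $p\in[1,4]\cup(p_1,\infty)$, any $n$, any balanced $f:\{-1,1\}^n\to\{-1,1\}$ and any $0\le\alpha\le\frac12$,
\begin{align}
\E|1-2P_Y^f|^p\le K_p^p\,(1-2\alpha)^p.\label{eq:main}
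\end{align}
Moreover:
\begin{enumerate}[(i)]
\item For $1\le p\le p_0$, $K_p=\kappa_p(1)=1$.
\item For $p_0\le p\le4$, $K_p^p=\kappa_p(3)^p=(3^p+3)/2^{p+2}$.
\item For $p_1<p<5$, the set of $m$ with $\kappa_p(m)=K_p$ is finite and nonempty, and its elements satisfy $(5-p)m\to12/5$ as $p\uparrow5$.
\item For $p\ge5$, $K_p=\kappa_p(\infty)\triangleq\lim_m\kappa_p(m)=\sqrt{2/\pi}\,\|G\|_p$.
\end{enumerate}
\end{theorem}

In particular, dictatorship maximizes the $p$th moment at all noise levels if and only if $p\le p_0$. The best constant in~\eqref{eq:osw} is $21/16$ for $k=2$, and $(2/\pi)^k(2k-1)!!$ for every $k\ge3$.

For $p>p_0$, the bound is approached as $\alpha\to1/2$. The finite majorities are in fact exactly optimal before the limit is reached. We identify functions that differ by permuting or negating coordinates, or by adding unused ones.

\begin{theorem}\label{thm:exact}
Let $p\in(p_0,4]\cup(p_1,5)$ and $\mathcal M_p\triangleq\{m:\kappa_p(m)=K_p\}$. There is $\overline\alpha_p>0$, independent of $n$, such that for $\frac12-\overline\alpha_p<\alpha<\frac12$ and any balanced Boolean function $f$,
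\begin{align*}
\E|1-2P_Y^f|^p\le\max_{m\in\mathcal M_p}\E|1-2P_Y^{\Maj_m}|^p.
\end{align*}
Equality is possible only if $f=\Maj_m$ with $m\in\mathcal M_p$. For $p\in(p_0,4]$ we have $\mathcal M_p=\{3\}$.
\end{theorem}

For the proof of Theorem~\ref{thm:main}, we first write $(1-2P_y^f)/(1-2\alpha)$ as an average of the affine parts of restrictions of $f$. This eliminates the noise, and leaves the task of maximizing the $L^p$ norm of the linear part of a Boolean function. We carry this out separately for $p\ge5$, for $p\le4$, and for $p$ slightly below $5$. Besides classical results, we rely on two inequalities from the recent preprints~\cite{kd,ky}, stated in Theorem~\ref{thm:level1}.

Earlier work has mostly concerned the uncentered moments of $P_Y^f$~\cite{mo,lm,yu,jmw}. For these, Ky~\cite{ky} gave a computer-assisted proof that dictatorship is optimal up to order $9.86\ldots$, where three-bit majority overtakes it. Ky and Dang~\cite{kd} showed that at order $94$ the best majority changes infinitely often as the noise varies. They left open whether these changes persist when all balanced functions compete. Theorem~\ref{thm:exact} exhibits such an infinite sequence of optimizers among all balanced functions, for centered moments of varying order.

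The closest results on the linear part are in~\cite{kd,yu26}. In particular, Ky and Dang conjecture that majorities maximize every sum $\sum_i\Psi(|\hat f(\{i\})|)$ with $\Psi$ convex, nondecreasing and zero at the origin. They prove this in several regimes, including that of small coefficients, where they also obtain stability estimates. The $L^p$ norm is not such a sum unless $p=2$.

\section{Preliminaries}

We use the Fourier expansion $f(x)=\sum_{A\subseteq[n]}\hat f(A)\prod_{i\in A}x_i$ and the noise operator $T_\rho$, which multiplies $\hat f(A)$ by $\rho^{|A|}$~\cite{od}. With $\rho\triangleq1-2\alpha$ we have $1-2P_y^f=(T_\rho f)(y)$. The linear part of $f$ is
\begin{align*}
L_f\triangleq\sum_ia_iX_i,\qquad a_i\triangleq\hat f(\{i\}).
\end{align*}
After permuting and negating coordinates, we may assume that $a_1\ge a_2\ge\dots\ge0$. Put $W\triangleq\sum a_i^2$ and $Q\triangleq\sum a_i^4$, so that $\E L_f^4=3W^2-2Q$. Note that $L_{\Maj_m}=b_m\Sigma_m$ and $\E|\Sigma_m|=mb_m$ for odd $m$. For $p>1$, the norm $\|\sum a_iX_i\|_p$ is strictly increasing in each $a_i\ge0$.

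\begin{proposition}[Basic properties of the linear part]\label{prop:basic}
Let $f$ be a Boolean function, not necessarily balanced.
\begin{enumerate}[(i)]
\item $a_1+\dots+a_m\le\E|\Sigma_m|$. In particular, $a_1+a_2\le1$ and $a_1+\dots+a_4\le\frac32$. For odd $m$, the difference between the two sides is $\E(|f-\Maj_m||\Sigma_m|)\ge2\Pr(f\ne\Maj_m)$.
\item $W\le\frac34+(a_1-\frac12)^2-a_j(\frac12-a_j)$ for every $j\ge2$.
\item There is a monotone Boolean function $g$ with $\hat g(\{i\})\ge a_i$ for all $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) This follows from $a_1+\dots+a_m=\E(f\Sigma_m)$.

(ii) Fix all coordinates except $1$ and $j$. Let $c_0,c_1,c_j$ be the mean and the linear coefficients of the restriction. Up to signs it is a constant, a dictatorship, an AND or a parity, and in each case $c_0^2\le1-c_1-c_j/2$. By Parseval's identity, $W-a_1^2-a_j^2\le\E c_0^2\le1-a_1-a_j/2$.

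(iii) Sort the values of $f$ along each direction in turn. Sorting in direction $i$ does not decrease the $i$th linear coefficient, and leaves the others unchanged.
\end{proof}

Define $B(0)\triangleq0$ and
\begin{align*}
B(v)\triangleq\frac{\Gamma(\frac1{2v})}{\sqrt\pi\,\Gamma(\frac1{2v}+\frac12)},\qquad0<v\le1,
\end{align*}
so that $B(1/m)=b_m$. The integral formula for the digamma function gives
\begin{align}
B(v)^2=\frac2\pi\,v\,z(v),\qquad\text{where}\quad\ln z(v)=\ell(v)\triangleq\int_0^\infty e^{-2t}\,\frac{\tanh(vt)}t\,dt.\label{eq:z}
\end{align}
Thus $\ell$ is increasing and concave, $\frac v2-\frac{v^3}{12}\le\ell(v)\le\frac v2$, and $B$ is an increasing bijection of $[0,1]$. The following two known inequalities are essential to our proof.

\begin{theorem}[First-level inequalities]\label{thm:level1}
For any $f:\{-1,1\}^n\to\{-1,1\}$:
\begin{enumerate}[(i)]
\item {\rm(Ky and Dang~\cite[Section 2.1 and Supplement II.17]{kd})} $\sum_iB^{-1}(a_i)\le1$.
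\item {\rm(Ky~\cite[Eq.~(3.2)]{ky})} $W\le\frac34+a_1(a_1-\frac34)_+$.
\end{enumerate}
\end{theorem}

We also use the hypercontractive inequality~\cite{od}: $\|T_\rho g\|_q\le\|g\|_p$ for $1<p\le q$ and $\rho^2\le\frac{p-1}{q-1}$. Call $S=\sum c_jX_j$ a \emph{Rademacher sum}. If $R$ is independent of $S$ and $p\ge2$, then hypercontractivity conditionally on $R$, followed by Minkowski's inequality, gives
\begin{align}
\|R+S\|_p^2\le\|R\|_p^2+(p-1)\E S^2.\label{eq:smooth}
\end{align}
For $p\ge2$ and $\|g\|_p,\|e\|_p$ bounded by a constant, Taylor's formula and H\"older's inequality give
\begin{align}
\E|g+e|^p\le\E|g|^p+p\,\E(|g|^{p-2}ge)+O(\|e\|_p^2).\label{eq:taylor}
\end{align}

Let $S^{(i)}$ be obtained from $S$ by replacing $X_i$ with an independent variable $U$, uniform on $[-1,1]$. Averaging over $X_i$ gives the zero-bias identity~\cite{gr}
\begin{align}
\E(S\psi(S))=\sum_ic_i^2\,\E\psi'(S^{(i)}).\label{eq:stein}
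\end{align}
Since $U$ is distributed as $\sum_{k\ge1}2^{-k}X_k'$ for independent signs $X_k'$, the variable $S^{(i)}$ is again a Rademacher sum. Our inequalities extend to such infinite sums by truncation. We write $N_p(S)\triangleq\E|S|^p/\E|G|^p$.

The first part of the next proposition follows Haagerup's method~\cite{haagerup}. The second is a moment comparison in the spirit of~\cite{bmno}.

\begin{proposition}\label{prop:third}
Let $S=\sum c_jX_j$ have variance $\sigma^2>0$.
\begin{enumerate}[(i)]
\item $N_3(S)\le\sum_j|c_j|^3/\sqrt{\theta_jz(\theta_j)}$ for any positive weights $\theta_j$ with sum $1$.
\item $N_p(S)\le\sigma^{p-3}N_3(S)$ for any $p\ge3$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Haagerup~\cite{haagerup} computed that, for $s>0$,
\begin{align*}
H(s)\triangleq\frac2\pi\int_0^\infty\frac{1-|\cos t|^s}{t^2}\,dt=\frac{2\,\Gamma(\frac{s+1}2)}{\sqrt\pi\,\Gamma(\frac s2)}.
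\end{align*}
For $s>2$, two integrations by parts yield
\begin{align*}
\frac{12}\pi\int_0^\infty\frac{|\cos t|^s-1+st^2/2}{t^4}\,dt=s^2H(s)-s(s-1)H(s-2)=2sH(s).
\end{align*}
By analyticity, the two outer expressions agree for all $s>0$. Now use
\begin{align*}
|x|^3=\frac{12}\pi\int_0^\infty\frac{\cos tx-1+t^2x^2/2}{t^4}\,dt,\qquad\prod_j\cos c_jt\le\sum_j\theta_j|\cos c_jt|^{1/\theta_j}.
\end{align*}
They give $\E|S|^3\le2\sum_j|c_j|^3H(1/\theta_j)$. This is the claim, by~\eqref{eq:z} and $\E|G|^3=2\sqrt{2/\pi}$.

(ii) We may assume $\sigma=1$. Let $E_s(y)\triangleq\frac1{\Gamma(s)}\int_0^\infty(y+t)^{s-1}e^{-t}dt$. Then $E_s(0)=1$, and $E_s'=E_{s-1}=E_s-y^{s-1}/\Gamma(s)$ for $s>1$. Take $s=(p+1)/2\ge2$ and
\begin{align*}
\psi(x)\triangleq\sqrt{\pi/2}\,\sgn(x)\left(E_s(x^2/2)-1-x^2/2\right).
\end{align*}
Then
\begin{align*}
\psi'(x)=\sqrt{\pi/2}\,|x|\left(E_{s-1}(x^2/2)-1\right),\qquad x\psi(x)-\psi'(x)=\frac{|x|^p}{\E|G|^p}-\frac{|x|^3}{\E|G|^3}.
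\end{align*}
The function $\psi'$ is even, nonnegative and zero at the origin. It is convex, because $x(x^2/2+t)^{s-2}$ is convex on $x\ge0$ for each $t>0$. Hence $\E\psi'(S^{(i)})\le\E\psi'(S)$ for every $i$, and~\eqref{eq:stein} gives $\E(S\psi(S)-\psi'(S))\le0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Eliminating the noise}

The operator $T_\rho$ is an average of conditional expectations, a fact used for instance in~\cite{pisier,mn}. We need a variant for $T_\rho/\rho$, in which each conditional expectation is supplemented by its linear term.

\begin{lemma}\label{lem:transfer}
For any even convex $\Phi:\mathbb R\to\mathbb R$, any balanced Boolean $f$ and any $0<\rho\le1$,
\begin{align*}
\E\,\Phi(T_\rho f/\rho)\le\sup_g\E\,\Phi(L_g),
\end{align*}
where $g$ ranges over the Boolean functions of at most $n+1$ variables.
\end{lemma}

\begin{proof}
By continuity we may assume $\rho<1$. For $J\subseteq[n]$ let
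\begin{align*}
f_J(x)\triangleq\sum_{A:\,|A\setminus J|\le1}\hat f(A)\prod_{i\in A}x_i.
\end{align*}
Draw $t\in[0,\rho]$ with probability density $\frac{1-\rho}{\rho(1-t)^2}$. Then put each coordinate in $J$ independently with probability $t$. For $|A|=k\ge1$,
\begin{align*}
\Pr(|A\setminus J|\le1)=\frac{1-\rho}\rho\int_0^\rho\frac{t^k+k(1-t)t^{k-1}}{(1-t)^2}\,dt=\frac{1-\rho}\rho\left[\frac{t^k}{1-t}\right]_0^\rho=\rho^{k-1}.
\end{align*}
Since $\hat f(\emptyset)=0$, it follows that $T_\rho f/\rho=\E_Jf_J$.

By Jensen's inequality, it suffices to bound $\E\,\Phi(f_J)$ with $J$ and the coordinates in $J$ fixed. Then $f_J=\hat r(\emptyset)+L_r$, where $r$ is the corresponding restriction of $f$. The Boolean function $g(x_0,x)\triangleq x_0\,r(x_0x)$ has $L_g=\hat r(\emptyset)X_0+L_r$. Thus $|L_g|$ and $|f_J|$ have the same distribution.
\end{proof}

It remains to show that $\|L_f\|_p\le K_p$ for every Boolean function $f$, balanced or not.

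\subsection{Orders five and above}

\begin{lemma}\label{lem:high}
For any Boolean $f$ and any $p\ge5$, we have $\|L_f\|_p\le\kappa_p(\infty)$. Furthermore,
\begin{align}
\|L_f\|_5^5\le\left(1-0.07\,B^{-1}(a_1)^3\right)\kappa_5(\infty)^5.\label{eq:deficit}
\end{align}
\end{lemma}

\begin{proof}
For $0<\beta\le1$, say that $S=\sum c_jX_j$ \emph{has budget $\beta$} if there are $v_j\ge0$ with $\sum v_j\le\beta$ and $c_j^2\le v_jz(v_j)$. By adding a term with coefficient zero, we may assume $\sum v_j=\beta$. Since $z$ is increasing, $S/\sqrt\beta$ then has budget $1$. Also, Proposition~\ref{prop:third}(i) with $\theta_j=v_j/\beta$ gives
\begin{align}
N_3(S)\le\sqrt\beta\,\E S^2.\label{eq:budget}
\end{align}
By Theorem~\ref{thm:level1}(i), $\sqrt{\pi/2}\,L_f$ has budget $1$, with $v_j=B^{-1}(a_j)$. We prove that $N_p(S)\le1$ for every $S$ of budget $1$.

Define
\begin{align*}
z_i\triangleq1+\frac{v_i}2+0.15v_i^2\ge z(v_i),\qquad\beta_i\triangleq1-v_i+\frac{v_iz_i}3,\qquad t_i\triangleq1-\frac{v_i}3+0.08v_i^2.
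\end{align*}
Multiplying out the polynomials shows that, for $0\le v_i\le1$,
\begin{align}
\beta_i\le t_i^2,\qquad1+\frac{v_i}6\le z_it_i\le1+\frac{v_i}6+0.07v_i^2,\qquad1-\frac{v_i}5\le z_i\beta_i\le1.\label{eq:poly}
\end{align}
Let $\mu_k\triangleq\sum v_i^k$, so that $\mu_2^2\le\mu_3\le\mu_2\le1$. Let $C\triangleq\sum v_iz_i=1+\mu_2/2+0.15\mu_3$.

The sum $S^{(i)}$ has budget $\beta_i$, as we may give its new coefficients $c_i2^{-k}$ the weights $c_i^24^{-k}$. Its variance is at most $\sigma_i^2\triangleq C-\frac23v_iz_i$, and $\sigma_i^2\ge\beta_i$. By~\eqref{eq:stein}, Proposition~\ref{prop:third}(ii) and~\eqref{eq:budget}, for $p\ge5$,
\begin{align}
N_p(S)=\sum_ic_i^2N_{p-2}(S^{(i)})\le R_p\triangleq\sum_iv_iz_it_i\,\sigma_i^{p-3}.\label{eq:rec}
\end{align}
By~\eqref{eq:poly} we have $z_i^2t_i\ge1+\frac23v_i$, and therefore
\begin{align*}
R_5&=C\sum_iv_iz_it_i-\frac23\sum_iv_i^2z_i^2t_i\\
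&\le\left(1+\frac{\mu_2}2+0.15\mu_3\right)\left(1+\frac{\mu_2}6+0.07\mu_3\right)-\frac23\mu_2-\frac49\mu_3\le1-0.07\mu_3.
\end{align*}
This proves~\eqref{eq:deficit}. Next, $z_i^2t_i\sigma_i^2\ge(1+\frac{v_i}6)(1-\frac{v_i}5)\ge\frac{14}{15}$, so
\begin{align*}
R_7=CR_5-\frac23\sum_iv_i^2z_i^2t_i\sigma_i^2\le1+\frac{\mu_2}2+0.08\mu_3-\frac{28}{45}\mu_2\le1.
\end{align*}
As $R_p$ is convex in $p$, the claim holds for $5\le p\le7$.

Finally, suppose that the claim holds for some $p\ge5$. Apply it to $S^{(i)}/\sqrt{\beta_i}$. The identity in~\eqref{eq:rec} gives
\begin{align*}
N_{p+2}(S)\le\sum_iv_iz_i\beta_i^{p/2}\le\sum_iv_iz_i\beta_i\le1,
\end{align*}
and the claim follows for all $p\ge5$.
\end{proof}

\subsection{Orders up to four}

\begin{lemma}\label{lem:low}
There is an absolute constant $c>0$ such that for any $3\le p\le4$ and any Boolean $f$,
\begin{align*}
\|L_f\|_p\le\max\{1,\ \kappa_p(3)-c\,\epsilon\},\qquad\text{where }\ \epsilon\triangleq\tfrac32-a_1-a_2-a_3\in[0,\tfrac32].
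\end{align*}
\end{lemma}

The proof uses three consequences of Theorem~\ref{thm:level1}(i).

\begin{proposition}\label{prop:conseq}
Let $\eta(a)\triangleq0.027a^2+0.47a^4$. For any Boolean $f$ with $W>0$:
\begin{enumerate}[(i)]
\item $\E|L_f|^3\le\frac4\pi W$.
\item $Q\ge2W^2\ln(\pi W/2)$.
\item If $a_j\le0.1$ for all $j>k$, then $W\le0.642+\sum_{i\le k}\eta(a_i)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) is~\eqref{eq:budget} with $\beta=1$. Put $v_i=B^{-1}(a_i)$ and $u_i=a_i^2/W$.

(ii) The ratio $v_i/u_i=\pi W/(2z(v_i))$ decreases as $u_i$ grows, and its mean under the weights $u_i$ is at most $1$. Chebyshev's sum inequality therefore gives $\sum u_iv_i\le\sum u_i^2=Q/W^2$. By Jensen's inequality,
\begin{align*}
1\ge\sum_iv_i\ge\frac{\pi W}2\sum_iu_ie^{-v_i/2}\ge\frac{\pi W}2e^{-Q/(2W^2)}.
\end{align*}

(iii) Let $y=B(v)^2$ and $w=y/v=\frac2\pi z(v)$. As a function of $y$, $1/w$ has derivative $-w^{-2}(v+1/\ell'(v))^{-1}$, which is increasing. So $1/w$ lies above its tangent at $y=\frac14$, where $v=\frac13$, $w=\frac34$ and $\ell'=18\ln2-12$. This gives $v\ge1.516y-0.732y^2$, and hence $a_i^2-0.642v_i\le\eta(a_i)$. If $a_j\le0.1$, then $v_j\le0.016$, so $a_j^2\le\frac2\pi e^{0.008}v_j\le0.642v_j$. Summing these bounds and using $\sum v_i\le1$ proves the claim.
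\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
Write $\kappa=\kappa_p(3)$ and $M_k=\E|L_f|^k$. The function $p\mapsto\ln\kappa^p$ is convex, and its tangent at $p=3.45$ shows that
\begin{align}
\kappa^p\ge(0.9296)^{4-p}(1.3005)^{p-3},\qquad3\le p\le4.\label{eq:tangent}
\end{align}
By H\"older's inequality, $M_p\le M_3^{4-p}M_4^{p-3}$. The lemma therefore holds for every $f$ with
\begin{align}
M_3\le0.929\qquad\text{and}\qquad M_4\le1.3.\label{eq:crit}
\end{align}
By Proposition~\ref{prop:conseq}(i), the first condition is satisfied whenever $W\le0.7295$.

Inequality~\eqref{eq:tangent} also gives $\ln\kappa^2\ge0.671-2.161/p$. The difference between this bound and $\ln\frac{3(p+2)}{16}$ first increases and then decreases on $[3,4]$, and exceeds $0.01$ at both ends. Hence
\begin{align}
\kappa^2\ge1.01\cdot\frac{3(p+2)}{16}\ge\frac38(p-1).\label{eq:kappa}
\end{align}
Finally, Proposition~\ref{prop:basic}(ii) shows that
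\begin{align}
W\le0.71+(a_1-\tfrac12)^2\qquad\text{if }\ 0.1\le a_j\le0.4\ \text{ for some }j\ge2.\label{eq:medium}
\end{align}
We distinguish four cases.

\emph{Case 1: $W\le0.72$.} By Proposition~\ref{prop:conseq}(ii), $M_4\le W^2(3-4\ln(\pi W/2))$. This bound is increasing on $(0,0.72]$ and equals $1.29998\ldots$ at $0.72$. Thus~\eqref{eq:crit} holds.

\emph{Case 2: $a_1\ge0.75$.} Theorem~\ref{thm:level1}(ii) gives $W-a_1^2\le\frac34(1-a_1)$. By~\eqref{eq:smooth} and convexity in $a_1$,
\begin{align}
\|L_f\|_p^2\le a_1^2+\tfrac34(p-1)(1-a_1)\le\max\left\{1,\tfrac{3(p+2)}{16}\right\}.\label{eq:neardict}
\end{align}
The lemma follows from~\eqref{eq:kappa}.

\emph{Case 3: $0.6\le a_1\le0.75$.} Write $a=a_1$. Since $a_2\le0.4$, either~\eqref{eq:medium} applies or $W\le0.642+\eta(a)$. Both bounds are convex in $a$, at most $0.72$ at $a=0.6$, and at most $0.75$ at $a=0.67$. Together with Theorem~\ref{thm:level1}(ii), this gives
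\begin{align*}
W\le W_0(a)\triangleq\min\left\{0.72+\tfrac37(a-0.6),\ 0.75\right\}.
\end{align*}
For real $y$ we have $\E|aX_1+y|^3=a^3+3ay^2+(|y|-a)_+^3$ and $(|y|-a)_+\le y^2/(4a)$. A Rademacher sum of variance $\sigma^2$ has sixth moment at most $15\sigma^6$. Hence, with $\sigma^2=W_0(a)-a^2$,
\begin{align*}
M_3\le a^3+3a\sigma^2+\frac{15\sigma^6}{64a^3},\qquad M_4\le3W_0(a)^2-2a^4.
\end{align*}
The first bound increases up to $a=0.67$, where it is below $0.928$, and then decreases. The second is concave, with maximum below $1.298$ attained near $a=0.616$. Thus~\eqref{eq:crit} holds.

\emph{Case 4: $W>0.72$ and $a_1\le0.6$.} By Proposition~\ref{prop:conseq}(ii), $a_1^2\ge Q/W>0.16$. So by~\eqref{eq:medium}, no coefficient lies in $[0.1,0.4]$. Let $k$ be the number of coefficients above $0.4$. Proposition~\ref{prop:basic}(i) gives $k\le3$.

Suppose first that $k\le2$. From $a_1\le0.6$ and $a_1+a_2\le1$ we get $a_1^2+a_2^2\le0.52$ and $a_1^4+a_2^4\le0.1552$. Proposition~\ref{prop:conseq}(iii) gives
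\begin{align*}
W\le0.6561+0.47(a_1^4+a_2^4)\le0.7291.
\end{align*}
It follows that $M_4\le3W^2-\frac2{0.47}(W-0.6561)<1.29$, and~\eqref{eq:crit} holds.

Now suppose that $k=3$. Then $\epsilon<0.18$, since otherwise the convexity of $\eta$ would give $W\le0.642+\eta(0.52)+2\eta(0.4)<0.72$. The three numbers $\frac12-a_i$, $i\le3$, have sum $\epsilon$ and nonnegative pairwise sums, so each has absolute value at most $\epsilon$. Each is also at most $0.1$ in absolute value. Thus
\begin{align}
s\triangleq a_1^2+a_2^2+a_3^2\le\tfrac34-\epsilon+3\min\{\epsilon,0.1\}^2.\label{eq:s}
\end{align}
Let $Z=\sum_{j>3}a_jX_j$ and $\sigma^2=\E Z^2$. For any $\lambda>0$,
\begin{align*}
\sigma^2+\lambda(\tfrac32-\epsilon)=\E\big(f\cdot(Z+\lambda\Sigma_3)\big)\le\E|Z+\lambda\Sigma_3|=\tfrac32\lambda+\E(|Z|-\lambda|\Sigma_3|)_+.
\end{align*}
Use $(|y|-x)_+\le\frac{27}{256}y^4/x^3$, $\E Z^4\le3\sigma^4$ and $\E|\Sigma_3|^{-3}=\frac{41}{54}$. We obtain $\sigma^2\le\lambda\epsilon+\frac{123}{512}\sigma^4\lambda^{-3}$, and optimizing over $\lambda$ yields
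\begin{align}
\sigma^2\le1.51\,\epsilon^{3/2}.\label{eq:sigma}
\end{align}

If $\epsilon\ge0.06$, substitute~\eqref{eq:s} and~\eqref{eq:sigma} into $W=s+\sigma^2$ and $M_4\le\frac73s^2+6s\sigma^2+3\sigma^4$. On each of the intervals $[0.06,0.1]$ and $[0.1,0.18]$, the resulting functions of $\epsilon$ are largest at an endpoint. At $\epsilon=0.06,\ 0.1,\ 0.18$ they give $W\le0.723,\ 0.728,\ 0.716$ and $M_4\le1.241,\ 1.281,\ 1.296$, respectively. Thus~\eqref{eq:crit} holds.

If $\epsilon\le0.06$, then $s\le\frac34-0.82\epsilon$ and $\sigma^2\le0.37\epsilon$. For $p\ge3$, equal coefficients maximize the $L^p$ norm of a Rademacher sum with a given length and variance~\cite{eaton,komorowski}. Hence $\|a_1X_1+a_2X_2+a_3X_3\|_p^2\le\frac43s\kappa^2$. By~\eqref{eq:smooth} and~\eqref{eq:kappa},
\begin{align*}
\|L_f\|_p^2\le\tfrac43s\kappa^2+(p-1)\sigma^2\le\kappa^2-0.04(p-1)\epsilon,
\end{align*}
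which proves the lemma in this last case.
\end{proof}

\subsection{Orders slightly below five}

\begin{lemma}\label{lem:cascade}
There is $p_1\in(4,5)$ with the following property. Let $p_1<p<5$, and let $f$ be a monotone Boolean function with $\|L_f\|_p\ge K_p-(5-p)^3$. Then there is an odd $m$ such that
\begin{align}
\|L_f\|_p^p\le\kappa_p(m)^p-\frac\epsilon2,\qquad\text{where }\ \epsilon\triangleq1-\frac{a_1+\dots+a_m}{mb_m}\ge0.\label{eq:cascade}
\end{align}
Both $(5-p)m$ and $(5-p)W^2/Q$ are at most $3$, and both tend to $12/5$ as $p\uparrow5$, uniformly in $f$.
\end{lemma}

We first derive an Edgeworth expansion.

\begin{proposition}\label{prop:edge}
Let $S=\sum s_iX_i$ with $s_1\ge s_2\ge\dots>0$ and $\sum s_i^2=1$. Put $q=\sum s_i^4$ and $r=\sum s_i^6$. Uniformly in $4<p\le5$,
\begin{align*}
N_p(S)=1-\frac{p(p-2)}{12}q+\frac{p(p-2)(p-4)}{45}r+\frac{p(p-2)(p-4)(p-6)}{288}q^2+O(s_1r).
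\end{align*}
\end{proposition}

\begin{proof}
Let $\phi(t)=\prod\cos s_it$ and $\phi_0(t)=e^{-t^2/2}\big(1-\frac{qt^4}{12}-\frac{rt^6}{45}+\frac{q^2t^8}{288}\big)$. Then $\phi_0$ is the Fourier transform of the signed measure $\nu$ with density $1-\frac q{12}\mathrm{He}_4+\frac r{45}\mathrm{He}_6+\frac{q^2}{288}\mathrm{He}_8$ relative to the standard Gaussian. The Hermite polynomials satisfy
\begin{align*}
\E\big(|G|^p\mathrm{He}_{2k}(G)\big)=p(p-2)\cdots(p-2k+2)\,\E|G|^p,
\end{align*}
so the claimed main term is $\int|x|^pd\nu/\E|G|^p$. The moments of $\nu$ and $S$ agree up to order five, and therefore
\begin{align*}
\E|S|^p-\int|x|^pd\nu=\frac2\pi\Gamma(p+1)\sin\frac{\pi p}2\int_0^\infty\frac{\phi_0(t)-\phi(t)}{t^{p+1}}\,dt.
\end{align*}

For $t\le1/s_1$ we have $\phi=e^{-t^2/2-D}$, where $D=\frac{qt^4}{12}+\frac{rt^6}{45}+O(s_1^2rt^8)$ and $0\le D=O(qt^4)$. Since $q^2\le r$ and $q\le s_1^2$, this gives $|\phi-\phi_0|=O\big(s_1^2r(t^8+t^{12})e^{-t^2/2}\big)$.

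For $t>1/s_1$, use $|\phi(t)|\le\sum s_i^2|\cos s_it|^{1/s_i^2}$. The function $|\cos s_it|^{1/s_i^2}$ has period $\pi/s_i$, and is at most $e^{-t^2/2}$ for $|t|\le\pi/(2s_i)$. Its integral against $t^{-p-1}$ over $t>\pi/(2s_i)$ is thus $O(s_i^5)$. The remaining terms, including $\phi_0$, are Gaussian tails and contribute $O(s_1^7)$. The total is $O(\sum s_i^7)=O(s_1r)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cascade}]
Consider any sequence of pairs $(p,f)$ that satisfy the hypothesis, with $\tau\triangleq5-p\downarrow0$. It suffices to prove the two limits, and that~\eqref{eq:cascade} eventually holds, along this sequence.

Write $\gamma=\sqrt{2/\pi}$, $\omega=\sqrt W$, $s_i=a_i/\omega$ and $u_i=s_i^2$, discarding zero coefficients. Let $S,q,r$ be as in Proposition~\ref{prop:edge}, so that $q=Q/W^2$. Put
\begin{align*}
V\triangleq r-q^2=\sum_iu_i(u_i-q)^2.
\end{align*}
Since $\|L_f\|_5\ge\kappa_p(\infty)-\tau^3$, inequality~\eqref{eq:deficit} forces $a_1\to0$. Also $\omega\ge\|L_f\|_5/2$ by~\eqref{eq:smooth}, so $s_1\to0$. Hence $N_p(S)\to1$, and $\omega\to\gamma$.

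\emph{Step 1: a second-order bound.} Let $I_i$ be the indicator that coordinate $i$ is pivotal for $f$, and let $S_i=S-s_iX_i$. By monotonicity, $\E I_i=a_i$ and
\begin{align*}
\Delta_i\triangleq s_i\E(fX_iS_i^2)=s_i\E(I_iS_i^2)\ge0.
\end{align*}
Put $\Delta=\sum\Delta_i$. From $\sum s_iX_iS_i^2=S^3-2S+\sum s_i^3X_i$, and from the expansion of $(S_i+s_iX_i)^3$, we obtain
\begin{align*}
\E(fS^3)=\omega(2-q)+\Delta,\qquad\E(fS^3)=\E(fS_i^3)+3\Delta_i+\omega(3u_i-2u_i^2).
\end{align*}
Equate the two expressions, use $|f|=1$, and average over $i$ with weights $u_i$. This gives
\begin{align}
2\omega(1-2q+r)+(1-3u_1)\Delta\le\sum_iu_i\E|S_i|^3=2\gamma\sum_iu_iN_3(S_i).\label{eq:key}
\end{align}
Apply Proposition~\ref{prop:third}(i) with $\theta_j=u_j/(1-u_i)$. As $z(\theta)^{-1/2}=1-\frac\theta4+\frac{\theta^2}{32}+O(\theta^3)$,
\begin{align*}
N_3(S_i)\le(1-u_i)^{3/2}-\frac{q-u_i^2}{4\sqrt{1-u_i}}+\frac r{32}+o(r),
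\end{align*}
uniformly in $i$. Hence $\sum u_iN_3(S_i)\le1-\frac74q-\frac18q^2+\frac{21}{32}r+o(r)$. In particular $\Delta\to0$, and taking logarithms in~\eqref{eq:key} yields
\begin{align*}
\ln\frac\omega\gamma\le\frac q4-\frac{11}{32}V-\frac\Delta2+o(r).
\end{align*}
Since $p\to5$, Proposition~\ref{prop:edge} gives
\begin{align}
\frac1p\ln N_p(S)=-\frac{p-2}{12}q-\frac{q^2}{10}+\frac V{15}+o(r).\label{eq:lnN}
\end{align}
Adding the last two displays, we find that
\begin{align*}
\ln\frac{\|L_f\|_p}{\kappa_p(\infty)}\le\frac{5\tau^2}{288}-\frac1{10}\left(q-\frac{5\tau}{12}\right)^2-\frac V4-\frac\Delta2+o(q^2+V).
\end{align*}
For a majority, $V=0$ and $\ln(\omega/\gamma)=\frac q4+O(q^3)$ by~\eqref{eq:z}. Applying~\eqref{eq:lnN} to a majority on $(1+o(1))\frac{12}{5\tau}$ bits therefore shows that $\ln(K_p/\kappa_p(\infty))\ge\frac{5\tau^2}{288}-o(\tau^2)$. The hypothesis on $f$ now implies
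\begin{align}
q\sim\frac{5\tau}{12},\qquad V=o(q^2),\qquad\Delta=o(q^2).\label{eq:small}
\end{align}

\emph{Step 2: the large coefficients are nearly equal.} Let $s_j<s_i$, and fix the other coordinates at random. The restriction of $f$ is a constant, $x_i$, $x_j$, an AND or an OR. So it equals $x_i$ with probability at least $a_i-a_j$. In that event $I_i=1$ for both values of $x_j$, and the mean of $S_i^2$ over $x_j$ is at least $s_j^2$. Thus
\begin{align}
\Delta_i\ge\omega\,s_i(s_i-s_j)s_j^2.\label{eq:pair}
\end{align}
Since $V=o(q^2)$, some $s_j$ is $(1+o(1))\sqrt q$. By~\eqref{eq:pair} and $\Delta=o(q^2)$, so is $s_1$.

Let $m$ be the number of indices with $s_i\ge\sqrt q/3$, and put $s=s_m$. Summing~\eqref{eq:pair} with $j=m$ gives
\begin{align}
\sum_{i\le m}(s_i-s)=o(\sqrt q).\label{eq:flat}
\end{align}
In particular, $s\sim\sqrt q$. Moreover, $\sum_{i>m}u_i=O(V/q^2)=o(1)$, so $m\sim1/q$. Together with~\eqref{eq:small}, this proves both limits.

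\emph{Step 3: parity.} Let $Z=\sum_{j>m}s_jX_j$ and $\Sigma'=X_2+\dots+X_m$. We have $\E I_1\sim\gamma s$ and $\E(I_1S_1^2)=o(s^3)$. By Markov's inequality and~\eqref{eq:flat}, there is a sequence $\delta\to0$ such that
\begin{align*}
\Pr(|\Sigma'+Z/s|\le\delta)\ge(1-o(1))\gamma s.
\end{align*}
The largest atom of $\Sigma'$ has probability $(1+o(1))\gamma s$, and $Z$ is independent of $\Sigma'$. So with probability tending to one, $Z/s$ is within $\delta$ of an integer of the same parity as $m-1$. Consequently,
\begin{align*}
\prod_{j>m}\cos(\pi s_j/s)=\E\cos(\pi Z/s)=(-1)^{m-1}+o(1).
\end{align*}
Eventually $s_j<s/2$ for all $j>m$. The product is then positive and at most $\exp(-\pi^2\E Z^2/(2s^2))$. It follows that $m$ is eventually odd, and that $\E Z^2=o(s^2)$.

\emph{Step 4: comparison with $\Maj_m$.} Let $b=b_m\sim\gamma s$, and write $L_f=(1-\epsilon)b\Sigma_m+R$. The coefficients of $X_1,\dots,X_m$ in $R$ sum to zero, so $\E R^2=\E((f-\Maj_m)R)$. By~\eqref{eq:flat}, $\|R-\omega Z\|_\infty=o(b)$.

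Fix $\lambda>0$. We have $|\Sigma_m|\ge1$. Distinguishing whether or not $|\omega Z|\le\lambda b|\Sigma_m|/2$, we find that eventually
\begin{align*}
|R|\le\lambda b|\Sigma_m|+\frac{16(\omega Z)^4}{(\lambda b|\Sigma_m|)^3}.
\end{align*}
By Proposition~\ref{prop:basic}(i), $\E(|f-\Maj_m||\Sigma_m|)=\epsilon mb$. Also $mb^2\le1$, $\E|\Sigma_m|^{-3}=O(b)$, and $\E(\omega Z)^4\le3\,\E Z^2\cdot\E R^2=o(b^2)\E R^2$. Since $Z$ is independent of $\Sigma_m$,
\begin{align*}
\E R^2\le\lambda\epsilon+o(1)\E R^2,
\end{align*}
and so eventually $\E R^2\le2\lambda\epsilon$.

By symmetry, $\E(|\Sigma_m|^{p-2}\Sigma_mR)=0$. Hence~\eqref{eq:taylor} and $\|R\|_p\le2\|R\|_2$ give
\begin{align*}
\|L_f\|_p^p\le(1-\epsilon)^p\kappa_p(m)^p+O(\lambda\epsilon),
\end{align*}
with an absolute implied constant. Eventually $\kappa_p(m)\ge1$, as $\kappa_5(\infty)^5=64/\pi^3$. A small enough $\lambda$ now yields~\eqref{eq:cascade}.
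\end{proof}

We can now assemble the proof of Theorem~\ref{thm:main}. Lemma~\ref{lem:high} gives $\|L_f\|_p\le K_p$ for $p\ge5$, together with (iv). Lemma~\ref{lem:low} gives the same bound, with (i) and (ii), for $3\le p\le4$. For $p<3$ we use $\|L_f\|_p\le\|L_f\|_3\le1$. For $p_1<p<5$, the bound follows from Proposition~\ref{prop:basic}(iii) and Lemma~\ref{lem:cascade}. Applying that lemma to the nearly optimal majorities, for which $W^2/Q$ is the number of bits, gives (iii). Finally, Lemma~\ref{lem:transfer} with $\Phi(x)=|x|^p$ yields~\eqref{eq:main}.

\begin{remark}
Boolean functions are the extreme points of the unit ball of real $L^\infty$. So for the orders in Theorem~\ref{thm:main}, $K_p$ is the supremum over $n$ of the norm of the Rademacher projection $f\mapsto L_f$ from $L^\infty$ to $L^p$. The projection is a contraction in all dimensions exactly when $p\le p_0$. The analogous exponent for the Riesz projection on the circle is $4$~\cite{ms}.
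\end{remark}

Lemma~\ref{lem:transfer} also applies to weighted sums of moments. For the two moments that enter the bound of~\cite{osw}, it gives the following tradeoff.

\begin{corollary}[Second versus fourth moment]
For any balanced Boolean $f$, any $\rho=1-2\alpha\in[0,1]$ and any $\lambda\ge0$,
\begin{align*}
\E(1-2P_Y^f)^4+\lambda\rho^2\,\E(1-2P_Y^f)^2\le\max\left\{1+\lambda,\ \tfrac{21}{16}+\tfrac34\lambda\right\}\rho^4,
\end{align*}
and the constant is best possible for each $\lambda$. In particular, dictatorship maximizes the left side at all noise levels if and only if $\lambda\ge5/4$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:transfer}, it suffices to bound $\E L_f^4+\lambda W$ for every Boolean $f$. If $a_1\le\frac34$, then $W\le\frac34$ and $\E L_f^4\le\frac{21}{16}$. Otherwise, Theorem~\ref{thm:level1}(ii) and~\eqref{eq:neardict} give the bound
\begin{align*}
\left(a_1^2+\tfrac94(1-a_1)\right)^2+\lambda\left(a_1^2+\tfrac34(1-a_1)\right).
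\end{align*}
This is convex in $a_1\in[\frac34,1]$, with endpoint values $\frac{81}{64}+\frac34\lambda$ and $1+\lambda$. Sharpness follows from dictatorship, and from $\Maj_3$ as $\rho\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}

As in the known high-noise results for dictatorship~\cite{sam,yu}, we first show that a competitor must be close to an extremal function, and then argue locally.

For $p\in(p_0,4]$, Lemma~\ref{lem:low} and Proposition~\ref{prop:basic}(i) show that $\mathcal M_p=\{3\}$. Now fix $p$ and suppose that the theorem fails. Then there are $\rho_k\downarrow0$ and balanced functions $f_k$, none of which is a majority on $m\in\mathcal M_p$ bits, such that
\begin{align}
\|T_{\rho_k}f_k\|_p\ge\|T_{\rho_k}\Maj_m\|_p\qquad\text{for all }m\in\mathcal M_p.\label{eq:contra}
\end{align}
For balanced $f$, the function $f-L_f$ has no Fourier terms of degree below two. By hypercontractivity, for $\rho^2\le1/(p-1)$,
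\begin{align*}
\|T_\rho f-\rho L_f\|_p\le\|T_{\rho\sqrt{p-1}}(f-L_f)\|_2\le(p-1)\rho^2.
\end{align*}
Hence~\eqref{eq:contra} implies that $\|L_{f_k}\|_p\to K_p$.

We claim that along a subsequence, $\Pr(f_k\ne\Maj_m)\to0$ for some $m\in\mathcal M_p$. For $p\le4$, this follows from Lemma~\ref{lem:low} and Proposition~\ref{prop:basic}(i).

For $p_1<p<5$, apply Lemma~\ref{lem:cascade} to the monotone functions $g_k$ given by Proposition~\ref{prop:basic}(iii), relabeling the coordinates of $f_k$ and $g_k$ together. The resulting values of $m$ are bounded, so we may take $m$ constant. Then~\eqref{eq:cascade} gives $m\in\mathcal M_p$ and $\epsilon\to0$. By Proposition~\ref{prop:basic}(i), $\|L_{g_k}-b_m\Sigma_m\|_2\to0$. The coefficients of $f_k$ are dominated by those of $g_k$, and $\|L_{f_k}\|_p\to\kappa_p(m)$. By strict monotonicity of the norm, the first $m$ coefficients of $f_k$ also tend to $b_m$. Proposition~\ref{prop:basic}(i) now gives the claim.

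Drop the index $k$. Put $d=f-\Maj_m$, $\delta=\Pr(d\ne0)>0$, $g=T_\rho\Maj_m/\rho$ and $e=T_\rho d/\rho$. Since $\E d=0$, two applications of hypercontractivity give, for small $\rho$,
\begin{align*}
\|e\|_p\le\rho^{-1}\|T_{\rho\sqrt{p-1}}\,d\|_2\le\sqrt{2(p-1)}\,\|T_{1/\sqrt2}\,d\|_2\le\sqrt{2(p-1)}\,\|d\|_{3/2}=O(\delta^{2/3}).
\end{align*}
The function $|g|^{p-2}g$ is odd and depends on only $m$ coordinates. As $\rho\to0$, the function $\rho^{-1}T_\rho(|g|^{p-2}g)$ therefore converges uniformly to the linear part of $b_m^{p-1}|\Sigma_m|^{p-2}\Sigma_m$. This linear part is $c\,\Sigma_m$ for some $c>0$.

Wherever $d\ne0$, we have $d=-2\sgn(\Sigma_m)$. Since $T_\rho$ is self-adjoint, it follows that $\E(|g|^{p-2}ge)\le-c\delta$ for small $\rho$. By~\eqref{eq:taylor},
\begin{align*}
\E|g+e|^p\le\E|g|^p-pc\,\delta+O(\delta^{4/3})<\E|g|^p
\end{align*}
for large $k$. This contradicts~\eqref{eq:contra}.\ \rule{0.5em}{0.5em}

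\section{Discussion}

Our results leave two gaps.

The first is the range $4<p\le p_1$. We expect~\eqref{eq:main} to hold there too, with the optimal number of bits running through $3,5,7,\dots$ as $p$ increases. Numerically, $\kappa_p(5)$ overtakes $\kappa_p(3)$ near $p=4.38$. The proof of Lemma~\ref{lem:cascade} is asymptotic, and closing the gap in this way would require explicit error terms that remain useful for very small $m$.

The second concerns fixed noise levels. For $p>p_0$, the constant $K_p$ is the best one that is valid for all $\alpha$ at once, but we identify exact maximizers only in the high-noise intervals of Theorem~\ref{thm:exact}. The answer does depend on the noise: $\Maj_3$ has a larger fourth moment than dictatorship only when $1-2\alpha<0.508\ldots$. We do not know whether one of these two functions maximizes the fourth moment for every $\alpha$. Nor do we know whether majorities give the best constant for every nonnegative weighted sum of the normalized even moments $\E(T_\rho f/\rho)^{2k}$. By Lemma~\ref{lem:transfer}, this last question involves only the first-level Fourier coefficients.

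\end{document}
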